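# Simultaneous measurement errors in the instrumental variable model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The instrument, treatment and outcome of a study may all be recorded with error. For binary variables with non-differential errors, Jiang and Ding (2020) bound the complier average causal effect in closed form when one variable is mismeasured, and leave simultaneous errors to numerical optimization. We solve the simultaneous problem. We first show that the error rates compatible with the data form an explicit convex set. We then give the identified set of the effect in closed form, together with all testable conditions, allowing arbitrary prior ranges for the sensitivities and specificities of the treatment and outcome. Error in the instrument does not change this set. Under one-sided noncompliance it can, and we obtain closed forms there as well. Finally, we extend the analysis to multivalued instruments, covariates and bounded outcomes.

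**Keywords:** Complier average causal effect; Misclassification; Noncompliance; Partial identification; Sharp bound

## 1 Introduction

A binary instrument identifies the average causal effect among compliers under monotonicity and the exclusion restriction (Imbens and Angrist, 1994; Angrist et al., 1996). This argument needs accurate records of three variables, and in surveys and administrative data more than one of them is often in doubt.

Most existing bounds allow error in a single variable. Ura (2018) derives sharp bounds for a misclassified treatment, with and without non-differential error. DiTraglia and García-Jimeno (2019), Tommasi and Zhang (2024) and Ban et al. (2026) study other models for a misclassified treatment, all with a correct outcome. Chalak (2017) treats a mismeasured instrument, and Mondal and Wang (2024) treat a misreported outcome in binary choice models. Molinari (2008), Finkelstein et al. (2021) and Duarte et al. (2024) compute bounds for discrete data by mathematical programming.

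The closest work is Jiang and Ding (2020), whose results we cite by their numbers in the arXiv version. They find the bias of the naive estimator when all three variables have non-differential errors. They derive closed-form bounds when only the outcome or only the treatment is mismeasured. For simultaneous errors they propose numerical optimization over the latent distribution and six error rates, subject to nonlinear equality constraints. To our knowledge, no analytic solution has appeared since.

Our main result, Theorem 2, is such a solution. It covers every pattern of errors and contains Theorems 2 and 3 of Jiang and Ding as special cases. Theorem 3 solves the corresponding problem under one-sided noncompliance, and also shows that the upper bound of 1 in their Theorem 5 is not sharp in general. Theorem 4 removes the restriction to binary instruments and outcomes. All proofs are in the Supplementary Material.

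## 2 Notation and assumptions

Let $Z$, $D$ and $Y$ be the binary instrument, treatment and outcome, and let $D_z$ and $Y_z$ be the potential values under $Z=z$. The stratum $U$ equals $a$, $n$ or $c$ when $(D_1,D_0)$ equals $(1,1)$, $(0,0)$ or $(1,0)$. The target is $\tau_c=E(Y_1-Y_0\mid U=c)$. We observe only the binary measurements $(Z',D',Y')$, and we work in the model of Jiang and Ding (2020).

**Assumption 1.** (a) $Z$ is independent of $(Y_1,Y_0,D_1,D_0)$; (b) $D_1\ge D_0$ and $\mathrm{pr}(U=c)>0$; (c) $Y_1$ and $Y_0$ have the same law given $U=a$, and given $U=n$.

**Assumption 2.** Given $(Z,D,Y)$, the measurements $Z'$, $D'$ and $Y'$ are independent, with laws depending only on $Z$, $D$ and $Y$, respectively. Each is more likely to equal 1 when its true value is 1 than when it is 0.

Write
$$a_d=\mathrm{pr}(D'=1\mid D=d),\qquad b_y=\mathrm{pr}(Y'=1\mid Y=y),\qquad \theta=(a_0,a_1,b_0,b_1).$$
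The sensitivities are $a_1$ and $b_1$, and the specificities are $1-a_0$ and $1-b_0$. Put $r_D=a_1-a_0>0$ and $r_Y=b_1-b_0>0$.

The law of $(D',Y')$ given $Z'=z$ is determined by
$$p_z=E(D'\mid Z'=z),\qquad q_z=E(Y'\mid Z'=z),\qquad e_z=E(D'Y'\mid Z'=z).$$
Let $c_z=e_z-p_zq_z$ be the covariance. The assumptions imply $p_0<p_1$, and we consider only observed distributions with this property. Define
$$\tau_c'=\frac{q_1-q_0}{p_1-p_0},\qquad \kappa=\frac{e_1-e_0}{p_1-p_0}.$$
Theorem 1 of Jiang and Ding states that, under Assumptions 1 and 2,
$$\tau_c=\tau_c'\,r_D/r_Y. \tag{1}$$

A parameter value is *compatible* if some model satisfying the assumptions has that value and generates the observed distribution. The *identified set* consists of all compatible values. Calling a variable mismeasured allows error in it but does not require any. We use the conventions $0/0=0$ and $x/0=\pm\infty$ for $x\neq0$, and write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

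## 3 Error rates compatible with the observed data

By (1), bounding $\tau_c$ amounts to optimizing $r_D/r_Y$ over the identified set $\Theta$ of $\theta$. Define
$$\ell(a)=\kappa-\tau_c'a,\qquad h_z(a)=q_z+\frac{c_z}{p_z-a}.$$
When $Z'=Z$, the means of $Y'$ among always-takers, never-takers, treated compliers and untreated compliers are $h_0(a_0)$, $h_1(a_1)$, $\ell(a_0)$ and $\ell(a_1)$, respectively.

**Theorem 1.** *Under Assumptions 1 and 2, a point $\theta\in[0,1]^4$ with $b_0<b_1$ belongs to $\Theta$ if and only if*
$$a_0\le p_0,\qquad p_1\le a_1,\qquad q_0,\ q_1,\ \ell(a_0),\ \ell(a_1)\in[b_0,b_1], \tag{2}$$
$$-(p_0-a_0)(q_0-b_0)\le c_0\le(p_0-a_0)(b_1-q_0), \tag{3}$$
$$-(a_1-p_1)(b_1-q_1)\le c_1\le(a_1-p_1)(q_1-b_0). \tag{4}$$
*The set $\Theta$ is convex, and each of its points is attained by a model with $Z'=Z$.*

Thus it makes no difference to the identified set whether $Z$ is known to be correct. The errors in $D$ and $Y$, by contrast, constrain each other, so they cannot be bounded one at a time.

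## 4 Bounds on $\tau_c$ with simultaneous measurement errors

Suppose we know that
$$a_d\in A_d,\qquad b_y\in B_y\qquad(d,y=0,1), \tag{5}$$
where $A_d$ and $B_y$ are nonempty closed subintervals of $[0,1]$. Taking all four to be $[0,1]$ imposes nothing. Taking $B_0=\{0\}$ and $B_1=\{1\}$ says that $Y$ is correct, and similarly for $D$. Intermediate ranges may come from a validation study.

If $\tau_c'=0$ then $\tau_c=0$, and if $\tau_c'<0$ we can recode the outcome. We therefore take $\tau_c'>0$. Put $\beta_0=\min B_0$ and $\beta_1=\max B_1$. When $\beta_0\le q_0$ and $q_1\le\beta_1$, define
$$g_0=\max\left(\frac{c_0^+}{\beta_1-q_0},\frac{c_0^-}{q_0-\beta_0}\right),\qquad g_1=\max\left(\frac{c_1^+}{q_1-\beta_0},\frac{c_1^-}{\beta_1-q_1}\right),$$
$$\begin{aligned}
\underline a_0&=\max\{\min A_0,\ (\kappa-\beta_1)/\tau_c'\},&\quad \bar a_0&=\min\{\max A_0,\ p_0-g_0\},\\
\underline a_1&=\max\{\min A_1,\ p_1+g_1\},&\quad \bar a_1&=\min\{\max A_1,\ (\kappa-\beta_0)/\tau_c'\}.
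\end{aligned}$$

**Theorem 2.** *Suppose that $\tau_c'>0$ and that $Z$, $D$ and $Y$ are all mismeasured. Assumptions 1 and 2 and the ranges (5) are compatible with the observed distribution if and only if*
$$\beta_0\le q_0,\qquad q_1\le\beta_1,\qquad \underline a_0\le\bar a_0,\qquad \underline a_1\le\bar a_1. \tag{6}$$
*In that case the identified set of $\tau_c$ is the interval*
$$\tau_c'\,\frac{\underline a_1-\bar a_0}{\beta_1-\beta_0}\ \le\ \tau_c\ \le\ \tau_c'\,\frac{\bar a_1-\underline a_0}{M-N}, \tag{7}$$
*where*
$$\begin{aligned}
M&=\max\{\min B_1,\ h_0(\underline a_0),\ h_1(\bar a_1),\ \ell(\underline a_0)\},\\
N&=\min\{\max B_0,\ h_0(\underline a_0),\ h_1(\bar a_1),\ \ell(\bar a_1)\}.
\end{aligned}$$
*The same conclusions hold if $Z$ is known to be correct.*

The upper bound involves a trade-off. Increasing $r_D$ raises the numerator of (1), but it also separates the two complier means and can force $r_Y$ to increase. The proof shows that, because $\tau_c\le1$, the second effect never outweighs the first.

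Without prior ranges the result simplifies.

**Corollary 1.** *In Theorem 2, let all four ranges be $[0,1]$ and let $0<q_0<q_1<1$. The model is compatible with the observed distribution if and only if*
$$\mathrm{pr}(D'=1\mid Y'=y,Z'=0)\ge\frac{\kappa-1}{\tau_c'},\qquad \mathrm{pr}(D'=1\mid Y'=y,Z'=1)\le\frac{\kappa}{\tau_c'}\qquad(y=0,1). \tag{8}$$
*The sharp lower bound is*
$$\tau_c'\Big\{\max_y\mathrm{pr}(D'=1\mid Y'=y,Z'=1)-\min_y\mathrm{pr}(D'=1\mid Y'=y,Z'=0)\Big\},$$
*and the sharp upper bound is that in (7) with $\underline a_0=\max\{0,(\kappa-1)/\tau_c'\}$ and $\bar a_1=\min(1,\kappa/\tau_c')$.*

Jiang and Ding derive (8) as a necessary condition when only $D$ is mismeasured. Corollary 1 shows that it is necessary and sufficient when all three variables are mismeasured. Their lower bound for a mismeasured $D$ also survives the two additional errors.

The observed variables satisfy the inequalities of Balke and Pearl (1997) exactly when $\ell(0),\ell(1)\in[0,1]$. Then $(\underline a_0,\bar a_1)=(0,1)$ in Corollary 1, and (7) is the union of the two single-error intervals of Jiang and Ding.

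When those inequalities fail, the single-error results do not give the answer. Take $(p_0,q_0,e_0)=(0.2,0.2,0.08)$ and $(p_1,q_1,e_1)=(0.6,0.3,0.16)$, so that $\tau_c'=1/4$. The single-error formulas give $r_D\le0.8$ and $r_Y\ge0.45$, which in (1) would suggest $\tau_c\le4/9$. That bound is invalid. Here $(\underline a_0,\bar a_1,N,M)=(0,0.8,0,0.4)$, and the sharp upper bound is $1/2$.

## 5 Results under strong monotonicity

In many trials the control arm cannot obtain the treatment and is recorded as untreated. The error in $D$ then depends on $Z$. Following §5 of Jiang and Ding, we modify the model.

**Assumption 3.** Assumption 1 holds with $D_0=0$. Assumption 2 holds, except that $\mathrm{pr}(D'=1\mid Z,D,Y)=Za_D$ with $0\le a_0<a_1\le1$.

Keep the definition of $\tau_c'$ from §2, and let
$$u=\mathrm{pr}(Y'=1\mid D'=1,Z'=1),\qquad v=\mathrm{pr}(Y'=1\mid D'=0,Z'=1),\qquad \Delta=\tau_c'p_1,$$
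$$L=\Delta\max\left(\frac{u}{q_1},\frac{1-u}{1-q_1}\right),\qquad G=\min(\tau_c',u)-\Delta.$$
The model implies $q_1-\Delta=E(Y'\mid Z=0)$. We exclude boundary cases by taking this quantity to be positive and $p_1,u,v\in(0,1)$. Statements for a correct $Z$ presuppose $p_0=0$.

**Theorem 3.** *Suppose that $\tau_c'>0$, $\Delta<q_1$ and $p_1,u,v\in(0,1)$.*

*(a) If $D$ is mismeasured, Assumption 3 is compatible with the observed distribution if and only if $e_0=p_0u$ and $L\le u$. The identified set of $\tau_c$ is then $[L,T]$, with $T$ as follows.*

| | $Y$ mismeasured, $Z$ either way | $Y$ and $Z$ correct | $Y$ correct, $Z$ mismeasured |
|---|---|---|---|
| $u-v\ge\tau_c'$ | $\dfrac{\tau_c'}{u-v}$ | $\dfrac{\tau_c'(1-v)}{u-v}$ | $\dfrac{\tau_c'(1-v)}{u-v}$ |
| $0<u-v<\tau_c'$ | $1$ | $\min\left\{1,\dfrac{\tau_c'(1-v)}{u-v}\right\}$ | $1$ |
| $u-v\le0$ | $\dfrac{G}{G+q_1-u}$ | $\min\left(u,\dfrac{\tau_c'v}{\tau_c'+v-u}\right)$ | $\min\left(u,\dfrac{\tau_c'v}{\tau_c'+v-u}\right)$ |

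*(b) If $D$ is correct and $Z$ and $Y$ are mismeasured, Assumption 3 is compatible if and only if $e_0=p_0u$ and $\tau_c'\le u$. The identified set is then*
$$\tau_c'\le\tau_c\le\frac{\tau_c'}{\max(u,v)-\min(u-\tau_c',v)}.$$

The middle row shows that error in $Z$ can now widen the identified set. Part (b) extends Theorem 4 of Jiang and Ding to a mismeasured instrument.

When only $D$ is mismeasured and $u\ge v$, their Theorem 5 reports $[L,1]$ as sharp. That interval is valid, but its derivation does not impose $a_1\le1$. The middle column gives the sharp upper bound, which can be far smaller; see Example 3.

## 6 Multivalued instruments, covariates and bounded outcomes

We return to two-sided noncompliance. Let $Z,Z'\in\{0,\dots,K\}$ and $Y,Y'\in[0,1]$, and let $X$ be a correctly measured covariate with finitely many values. Redefine $U=\min\{z:D_z=1\}$, with $U=K+1$ for never-takers.

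**Assumption 4.** (a) Given $X$, the instrument $Z$ is independent of all $(D_z,Y_z)$, and $D_0\le\dots\le D_K$. The law of $Y_z$ given $(U,X)$ depends on $z$ only through $D_z$.

(b) Given $(X,Z,D,Y)$, the three measurements are independent. The binary $D'$ has mean $a_D$. The law of $Y'$ is an unknown kernel $\Gamma(Y,\cdot)$ with mean $b_0+r_YY$. Both $r_D=a_1-a_0$ and $r_Y=b_1-b_0$ are positive.

(c) The conditional law of $Z'$ depends only on $(X,Z)$, and $w_{jkx}=\mathrm{pr}(Z\ge j\mid Z'=k,X=x)$ is nondecreasing in $k$.

The linear mean in (b) is automatic for a binary outcome, so this model includes that of §2. The error rates of $D$ and $Y$ are shared across strata, so every stratum carries information about them.

Define $p_{kx}$, $q_{kx}$, $c_{kx}$ and $h_{kx}$ as before, conditioning on $(Z',X)=(k,x)$. Suppose that these events have positive probability and that $p_{0x}<\dots<p_{Kx}$. Define $\tau'_{kx}$ and $\ell_{kx}$ from the pair of levels $(k-1,k)$.

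The target $\tau_{kx}$ is the average of $E(Y_j-Y_{j-1}\mid U=j,X=x)$ over $j=1,\dots,K$, with weights proportional to $\mathrm{pr}(U=j\mid X=x)(w_{jkx}-w_{j,k-1,x})$; compare Chalak (2017). If $Z$ is correct, or if $K=1$, it is the effect among units with $U=k$ and $X=x$. As in (1), $\tau_{kx}=\rho\,\tau'_{kx}$ with $\rho=r_D/r_Y$. Bounds on $\rho$ therefore bound all the effects jointly.

Assume (5) with $0\in B_0$ and $1\in B_1$. For Borel sets $C$, let
$$H_{kx}(a,C)=E\{(D'-a)1(Y'\in C)\mid Z'=k,X=x\},$$
$$\begin{aligned}
I_0&=\{a\in A_0:\ 0\le H_{0x}(a,C)\le\dots\le H_{Kx}(a,C)\ \text{ for all }x,C\},\\
I_1&=\{a\in A_1:\ H_{0x}(a,C)\le\dots\le H_{Kx}(a,C)\le0\ \text{ for all }x,C\}.
\end{aligned}$$
These inequalities are linear in $a$, so a nonempty $I_d$ is an interval $[\underline a_d,\bar a_d]$. For $a_d\in I_d$, define the finite set
$$\mathcal M(a_0,a_1)=\{h_{0x}(a_0),\ h_{Kx}(a_1),\ \ell_{kx}(a_0),\ \ell_{kx}(a_1):\ \text{all }k,x\}.$$
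Let $\Omega$ be the set of $\theta\in I_0\times I_1\times B_0\times B_1$ with $\mathcal M(a_0,a_1)\subseteq[b_0,b_1]$. Finally, put
$$M=\max\{\min B_1,\max\mathcal M(\underline a_0,\bar a_1)\},\qquad N=\min\{\max B_0,\min\mathcal M(\underline a_0,\bar a_1)\},$$
$$\rho_L=\underline a_1-\bar a_0,\qquad \rho_*=\frac{\bar a_1-\underline a_0}{M-N},\qquad S=\max_{k,x}(\tau'_{kx})^++\max_{k,x}(\tau'_{kx})^-.$$

**Theorem 4.** *Suppose that $S>0$. Assumption 4 and the ranges are compatible with the observed distribution if and only if $I_0$ and $I_1$ are nonempty. In that case the following hold, whether or not $Z$ is known to be correct.*

*(a) The set $\Omega$ is compact and convex, and $\rho_U=\max_\Omega r_D/r_Y$ is the value of a second-order cone program in five variables.*

*(b) The identified set of $\rho$ is an interval with minimum $\rho_L$ and supremum $\rho_U$. If $Y'$ is binary, it equals $[\rho_L,\rho_U]$, also when $Y$ is required to be binary.*

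*(c) If no two of the $\tau'_{kx}$ have opposite signs, or if $S\rho_*<1$, then $\rho_U=\rho_*$.*

*(d) Always $\rho_*\le\rho_U\le2\rho_*$, and the constant 2 cannot be reduced.*

Both conditions in (c) can be checked from the observed distribution. The closed form can fail only when the effects change sign and some $\rho_*|\tau'_{kx}|$ is at least $1/2$. In that case the convex program in (a) gives the sharp bound.

## 7 Illustrations

We revisit the three studies analysed by Jiang and Ding, using the counts in their Table S1. Below, the counts are ordered as $(D',Y')=(1,1),(1,0),(0,1),(0,0)$. All bounds are plug-in values and ignore sampling error.

| Study | $Z'=1$ | $Z'=0$ |
|---|---|---|
| Aneurysm repair | 107, 42, 68, 42 | 24, 8, 131, 79 |
| Influenza vaccine ($Y'=1$: no hospital visit) | 424, 31, 944, 85 | 237, 30, 1041, 99 |
| Vitamin A | 9663, 12, 2385, 34 | 0, 0, 11514, 74 |

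**Example 1.** For the aneurysm trial these counts give $\tau_c'=0.079$, rather than the value 0.131 in their text. With all three variables mismeasured, Corollary 1 gives $0.041\le\tau_c\le0.602$. If the sensitivities and specificities of $D$ and $Y$ are at least 0.9, Theorem 2 gives $0.064\le\tau_c\le0.099$.

**Example 2.** In the influenza study $\tau_c'=0.116$ and $\kappa=1.004$, so the Balke–Pearl inequalities fail. Nevertheless (8) holds, with $a_0\in[0.032,0.185]$ and $a_1\in[0.310,1]$. A false positive rate of about 3.2% in the vaccination record is thus enough to account for the violation. Jiang and Ding reach the opposite conclusion from the inequality $a_1\ge8.676$, but $8.676=\kappa/\tau_c'$ is an upper limit for $a_1$. With all three variables mismeasured, $0.014\le\tau_c\le0.961$.

**Example 3.** The vitamin A trial has one-sided noncompliance, with $\tau_c'=0.00323$ and $u-v=0.01282$. The first row of the table in Theorem 3 applies. If $D$ is mismeasured and $Y$ is correct, then $0.0026\le\tau_c\le0.0035$, with or without error in $Z$. The earlier upper bound was 1. With all three variables mismeasured, $0.0026\le\tau_c\le0.252$.

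## 8 Discussion

### 8.1 Dependence between the errors

The upper bounds need the errors in $D$ and $Y$ to be independent of each other. To see this, take any observed distribution with $p_0<p_1$ and $q_0<q_1$. Set $Z'=Z=D=Y$ and draw $(D',Y')$ from its observed law given $Z'$. Each error on its own is non-differential, and $\tau_c=1$. If arbitrary dependence is allowed and there are no prior ranges, the data therefore never exclude $\tau_c=1$.

### 8.2 Sampling uncertainty

Our results concern identification. In the binary case, a valid confidence set for $\tau_c$ is the union of the identified sets over a confidence region for the observed cell probabilities, taking $[-1,1]$ wherever our formulas do not apply. We have not studied shorter confidence sets.

# Supplementary Material

Sections S1–S4 prove the results of §§3–6, in that order.

## S1 Proof of Theorem 1

We begin with a lemma in the setting of §6. It combines inversion of the treatment error, as in Lemma 1 of Jiang and Ding (2020), with the usual construction of compliance strata (Balke and Pearl, 1997; Kitagawa, 2015). Call the signed measures
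$$H_{0x}(a_0,\cdot),\qquad -H_{Kx}(a_1,\cdot),\qquad H_{kx}(a_d,\cdot)-H_{k-1,x}(a_d,\cdot)\quad(1\le k\le K;\ d=0,1)$$
*basic*. Their total masses are $p_{0x}-a_0$, $a_1-p_{Kx}$ and $p_{kx}-p_{k-1,x}$. When the mass is nonzero, the first moment divided by the mass is $h_{0x}(a_0)$, $h_{Kx}(a_1)$ and $\ell_{kx}(a_d)$, respectively. Write $\mu\Gamma=\int\Gamma(y,\cdot)\,\mu(dy)$.

**Lemma S1.** *Fix $0\le a_0<a_1\le1$ and a kernel $\Gamma$ as in Assumption 4(b). They are compatible with the observed distribution if and only if every basic measure equals $\mu\Gamma$ for some nonnegative measure $\mu$. In that case the model can be chosen with $Z'=Z$.*

*Proof.* Fix $x$ and drop it from the notation. In a model satisfying Assumption 4, let $\pi_j=\mathrm{pr}(U=j)$, and let $\mu_{jd}$ be the outcome law in stratum $j$ under treatment $d$.

Given $(Z',Z,D,Y)$, the mean of $(D'-a_0)1(Y'\in C)$ is $r_DD\,\Gamma(Y,C)$, and that of $(a_1-D')1(Y'\in C)$ is $r_D(1-D)\Gamma(Y,C)$. Given $Z=z$ and $Z'$, the pair $(D,Y)$ has the law of $(D_z,Y_z)$. Hence
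$$H_k(a_0,\cdot)=r_D\sum_{j=0}^{K}\pi_jw_{jk}\,\mu_{j1}\Gamma,\qquad -H_k(a_1,\cdot)=r_D\sum_{j=1}^{K+1}\pi_j(1-w_{jk})\,\mu_{j0}\Gamma. \tag{S1}$$
Since $w_{0k}=1$ and $w_{K+1,k}=0$,
$$H_k(a_d,\cdot)-H_{k-1}(a_d,\cdot)=r_D\sum_{j=1}^K\pi_j(w_{jk}-w_{j,k-1})\,\mu_{j,1-d}\Gamma. \tag{S2}$$
All coefficients are nonnegative, which proves necessity.

For sufficiency, set
$$\pi_0=\frac{p_0-a_0}{r_D},\qquad \pi_k=\frac{p_k-p_{k-1}}{r_D}\quad(1\le k\le K),\qquad \pi_{K+1}=\frac{a_1-p_K}{r_D}.$$
These are nonnegative and sum to one. By hypothesis, there are probability measures $\mu_{jd}$ for which the basic measures equal $r_D\pi_0\mu_{01}\Gamma$, $r_D\pi_{K+1}\mu_{K+1,0}\Gamma$ and $r_D\pi_k\mu_{k,1-d}\Gamma$, respectively.

Draw $U$ from $\pi$, and draw the outcome under treatment $d$ from $\mu_{Ud}$. Draw $Z=Z'$ independently from its observed law, and apply the given errors to $D$ and $Y$. By (S1) with $w_{jk}=1(j\le k)$, this model reproduces $H_k(a_0,\cdot)$ and $H_k(a_1,\cdot)$ for every $k$. Since $a_0\ne a_1$, these two measures determine the law of $(D',Y')$ given $Z'=k$. $\square$

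Normalizing (S2) and subtracting the means for $d=0$ and $d=1$ gives
$$r_D\tau'_{kx}=\ell_{kx}(a_0)-\ell_{kx}(a_1)=r_Y\tau_{kx}.$$
This is (1) and its extension in §6.

*Proof of Theorem 1.* Apply Lemma S1 with $K=1$, no covariate and binary outcomes. Let $\nu$ be a signed measure on $\{0,1\}$ with total mass $m$. The unique solution of $\nu=\mu\Gamma$ has
$$\mu(1)=\{\nu(1)-b_0m\}/r_Y,\qquad \mu(0)=\{b_1m-\nu(1)\}/r_Y.$$
It is nonnegative exactly when $b_0m\le\nu(1)\le b_1m$, and this forces $m\ge0$.

For $H_0(a_0,\cdot)$ we have $m=p_0-a_0$ and $\nu(1)=mq_0+c_0$, which gives (3) and $a_0\le p_0$. For $-H_1(a_1,\cdot)$ we have $m=a_1-p_1$ and $\nu(1)=mq_1-c_1$, which gives (4) and $p_1\le a_1$. The other two basic measures give $\ell(a_d)\in[b_0,b_1]$. The remaining condition $q_z\in[b_0,b_1]$ holds in every model, because $q_z=b_0+r_YE(Y\mid Z'=z)$. This proves the characterization and the claim about $Z'=Z$.

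The conditions in (2) are linear. Given them, each inequality in (3) and (4) has the form $fg\ge c$, where $f$ and $g$ are nonnegative affine functions of $\theta$. The set $\{(f,g):f\ge0,\ g\ge0,\ fg\ge c\}$ is convex for every real $c$. Hence $\Theta$ is convex. $\square$

## S2 Bounds with simultaneous measurement errors

*Proof of Theorem 2.* Let $\Theta^*$ consist of the points of $\Theta$ that satisfy (5).

First, we find the projection of $\Theta^*$ on $(a_0,a_1)$. Enlarging $[b_0,b_1]$ preserves (2)–(4). Thus $(a_0,a_1)$ is in the projection exactly when $(a_0,a_1,\beta_0,\beta_1)\in\Theta^*$. This requires $\beta_0\le q_0$ and $q_1\le\beta_1$. Given these, the conditions at $(b_0,b_1)=(\beta_0,\beta_1)$ reduce as follows:

- $a_0\le p_0$ and (3) become $p_0-a_0\ge g_0$;
- $p_1\le a_1$ and (4) become $a_1-p_1\ge g_1$;
- since $\ell$ is decreasing and $a_0<a_1$, the conditions on $\ell$ become $\ell(a_0)\le\beta_1$ and $\ell(a_1)\ge\beta_0$.

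The projection is therefore $[\underline a_0,\bar a_0]\times[\underline a_1,\bar a_1]$, which proves (6). The point $(\bar a_0,\underline a_1,\beta_0,\beta_1)$ both minimizes $r_D$ and maximizes $r_Y$ over $\Theta^*$. It attains the lower bound in (7).

Second, we show that the upper bound is attained. On the rectangle, $a_z=p_z$ can occur only if $c_z=0$, so $h_0(a_0)$ and $h_1(a_1)$ are finite. Given (2), conditions (3) and (4) say that these two numbers lie in $[b_0,b_1]$. Direct expansion gives
$$r_Dq_z=(p_0-a_0)h_0(a_0)+(a_1-p_1)h_1(a_1)+(p_1-p_0)\ell(a_{1-z}),$$
so each $q_z$ is a convex combination of
$$h_0(a_0),\quad h_1(a_1),\quad \ell(a_0),\quad \ell(a_1). \tag{S3}$$
Consequently, for $(a_0,a_1)$ in the rectangle and $b_y\in B_y$, we have $\theta\in\Theta^*$ exactly when the four numbers (S3) lie in $[b_0,b_1]$.

At $(\underline a_0,\bar a_1)$ these numbers lie in $[\beta_0,\beta_1]$, so $N\in B_0$ and $M\in B_1$. They also lie in $[N,M]$, because $\ell(\bar a_1)<\ell(\underline a_0)$. Hence $(\underline a_0,\bar a_1,N,M)\in\Theta^*$.

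Third, we show that this point is optimal. Take any $\theta\in\Theta^*$, and put $\epsilon_0=a_0-\underline a_0\ge0$ and $\epsilon_1=\bar a_1-a_1\ge0$. Moving $a$ away from $p_z$ moves $h_z(a)$ toward $q_z$. Thus $h_0(\underline a_0)$ lies between $q_0$ and $h_0(a_0)$, and $h_1(\bar a_1)$ lies between $q_1$ and $h_1(a_1)$. Both are in $[b_0,b_1]$. Moreover,
$$\ell(\underline a_0)=\ell(a_0)+\tau_c'\epsilon_0,\qquad \ell(\bar a_1)=\ell(a_1)-\tau_c'\epsilon_1.$$
It follows that $M\le b_1+\tau_c'\epsilon_0$ and $N\ge b_0-\tau_c'\epsilon_1$. With $\xi=\tau_c'(\epsilon_0+\epsilon_1)$,
$$\tau_c'\,\frac{\bar a_1-\underline a_0}{M-N}\ \ge\ \frac{\tau_c'r_D+\xi}{r_Y+\xi}\ \ge\ \frac{\tau_c'r_D}{r_Y}.$$
The last step uses $\tau_c'r_D=\ell(a_0)-\ell(a_1)\le r_Y$.

Finally, $\Theta^*$ is convex and (1) is continuous on it, so every intermediate value is attained. By Theorem 1, all values are attained with $Z'=Z$. $\square$

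*Proof of Corollary 1.* We have
$$\mathrm{pr}(D'=1\mid Y'=1,Z'=z)=p_z+\frac{c_z}{q_z},\qquad \mathrm{pr}(D'=1\mid Y'=0,Z'=z)=p_z-\frac{c_z}{1-q_z}.$$
With $(\beta_0,\beta_1)=(0,1)$, the smaller of these for $z=0$ is $p_0-g_0$, and the larger for $z=1$ is $p_1+g_1$. Substitution in (6) and (7) gives the result. $\square$

## S3 Results under strong monotonicity

Throughout this section write $\omega=\tau_c'$ and $q=q_1-\Delta>0$. Since $q_1=p_1u+(1-p_1)v$,
$$u-q_1=(1-p_1)(u-v),\qquad q+\omega-q_1=(1-p_1)\omega,\qquad q+\omega-u=(1-p_1)(\omega+v-u). \tag{S4}$$

**Lemma S2.** *Suppose that $D$ and $Z$ are mismeasured, and fix $0\le b_0<b_1\le1$. The value $\tau_c=\delta/r_Y$ is compatible with Assumption 3 if and only if $e_0=p_0u$ and there are $m_0,m_1,m_n\in[b_0,b_1]$ and $\pi,\lambda$ such that $\delta=m_1-m_0$ and*
$$\begin{gathered}
0<\pi<\lambda\le1\quad\text{or}\quad\pi=\lambda=1,\\
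\pi m_0+(1-\pi)m_n=q,\qquad \lambda m_1+(1-\lambda)m_n=u,\qquad \lambda\delta\le\omega,\qquad \pi\delta\ge\Delta.
\end{gathered} \tag{S5}$$
*If $Z$ is correct, the same holds with $\pi\delta=\Delta$.*

*Proof.* Given a model, put
$$\pi=\mathrm{pr}(U=c),\qquad s_z=\mathrm{pr}(Z=1\mid Z'=z),\qquad p=\pi a_1+(1-\pi)a_0,\qquad \lambda=\pi a_1/p.$$
Obtain $m_1$, $m_0$ and $m_n$ by applying $y\mapsto b_0+r_Yy$ to the mean outcomes of treated compliers, untreated compliers and never-takers. If $\pi=1$, choose $m_n\in[b_0,b_1]$ arbitrarily. Then
$$p_z=s_zp,\qquad e_z=p_z\{\lambda m_1+(1-\lambda)m_n\},\qquad q_z=\pi m_0+(1-\pi)m_n+s_z\pi\delta. \tag{S6}$$
Hence $\omega=\pi\delta/p$, $\Delta=s_1\pi\delta$ and $\lambda\delta=a_1\omega$. These relations and $a_0<a_1$ give (S5) and $e_0=p_0u$. If $Z$ is correct, then $s_1=1$.

Conversely, given (S5), define
$$p=\frac{\pi\delta}{\omega},\qquad s_z=\frac{p_z}{p},\qquad a_1=\frac{\lambda\delta}{\omega},\qquad a_0=\frac{(1-\lambda)p}{1-\pi},$$
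with $a_0=0$ if $\pi=1$. Then $0\le s_0<s_1\le1$, $0\le a_0<a_1\le1$, $p=\pi a_1+(1-\pi)a_0$ and $\lambda=\pi a_1/p$. The $s_z$ and the observed law of $Z'$ specify the law of $(Z,Z')$. The resulting model satisfies (S6), so it reproduces the observed distribution. If $\pi\delta=\Delta$ and $p_0=0$, it has $Z'=Z$. $\square$

*Proof of Theorem 3(a).* For a solution of (S5), put $\eta=m_1-m_n$ and
$$t=\pi m_1+(1-\pi)m_n=q+\pi\delta\ge q_1.$$
Equality holds if $Z$ is correct. From (S5),
$$(\lambda-\pi)\eta=u-t,\qquad (\lambda-\pi)\delta\le q+\omega-t. \tag{S7}$$

*Step 1: the lower bound and the testable condition.* Since $\pi\lambda\le\pi$ and $\pi(1-\lambda)\le1-\pi$, we have $\pi u\le t$ and $\pi(1-u)\le1-t$. Therefore
$$\tau_c\ge\delta=\frac{t-q}{\pi}\ge\max\left\{\frac{u(t-q)}{t},\frac{(1-u)(t-q)}{1-t}\right\}\ge L,$$
because both terms increase in $t$.

If $u\ge q_1$, then $L=u\Delta/q_1<u$. If $u<q_1$, then (S7) gives $\eta<0$, so $L\le\delta\le m_1\le u$. Thus $L\le u$ is necessary.

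*Step 2: the upper bounds.* Suppose first that $\pi=\lambda=1$. Then $u=t\ge q_1$ and $\delta=u-q\le\omega$, so $0\le u-v\le\omega$ by (S4). In the first row this forces $u-v=\omega$, where the bounds are $1$ and $1-v\ge\omega$. In the third row it forces $u=v$, where they are $1$ and $u$. In the second row $t>q_1$, so $Z$ is not correct and the bound is $1$. The bounds hold in each case. From now on let $\pi<\lambda$.

In the first row, (S4) and (S7) give $u-t\ge q+\omega-t>0$. In the second row, only the case of a correct $Z$ needs proof, and then $t=q_1<u$. In both cases $\eta>0$ and
$$\frac{\delta}{\eta}\le\frac{q+\omega-t}{u-t}. \tag{S8}$$
Since $m_1-t=(1-\pi)\eta$ and $m_1\le1$,
$$\delta=t-q+(m_1-t)\frac{\delta}{\eta}\ \le\ \psi(t):=1-q+(q+\omega-u)\frac{1-t}{u-t}. \tag{S9}$$
By (S4), $\psi(q_1)=\omega(1-v)/(u-v)$. This settles the second row.

In the first row $q+\omega\le u$, so both $\psi$ and the right side of (S8) are nonincreasing for $t<u$. Hence $\delta\le\psi(q_1)$, which is the bound for a correct $Y$. Since $r_Y\ge\eta$, we also have $\tau_c\le\delta/\eta\le\omega/(u-v)$ for a mismeasured $Y$.

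In the third row $u\le q_1\le t$, so $\eta\le0$ and $m_1\le u$. Put $R=\delta/(m_n-m_0)=\delta/(\delta-\eta)$, so that $\tau_c\le R\le1$. From (S7) and $q-m_0=(1-\pi)(m_n-m_0)$,
$$R\le\frac{q+\omega-t}{q+\omega-u},\qquad \delta=t-q+(q-m_0)R. \tag{S10}$$
The identity gives $u\ge m_1=\delta+m_0\ge\Delta+qR$. Therefore
$$R\le\min\left(\frac{\omega-\Delta}{\omega-\Delta+q_1-u},\ \frac{u-\Delta}{u-\Delta+q_1-u}\right)=\frac{G}{G+q_1-u}.$$
For a correct $Y$ we have $\tau_c=\delta\le u$, which is the stated bound when $\omega\ge u$. When $\omega<u$, (S10) gives
$$\delta\le t-q+q\,\frac{q+\omega-t}{q+\omega-u}.$$
The right side decreases in $t$ because $0<q+\omega-u<q$. At $t=q_1$ it equals $\omega v/(\omega+v-u)$.

*Step 3: a family of compatible models.* Assume $e_0=p_0u$ and $L\le u$, and put $\bar\delta=\min(\omega,u)$. Since $L=\omega\max_y\mathrm{pr}(D'=1\mid Y'=y,Z'=1)$, we have $L\le\bar\delta$. Also $L\ge\Delta$, with equality only if $u=q_1$. For $\delta\in[L,\bar\delta]$, set
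$$\lambda=1,\qquad \pi=\frac{\Delta}{\delta},\qquad m_1=u,\qquad m_0=u-\delta,\qquad m_n=u+\frac{q_1-u}{1-\pi}. \tag{S11}$$
The condition $\delta\ge L$ says that $\pi u\le q_1$ and $\pi(1-u)\le1-q_1$, so $m_n\in[0,1]$. Thus (S11) solves (S5) with $\pi\delta=\Delta$ and $(b_0,b_1)=(0,1)$. This proves compatibility and attains all of $[L,\bar\delta]$ in every column.

*Step 4: attainment when $Y$ is mismeasured.* Take $\delta=\bar\delta$ in (S11). Here $\pi<1$, because $\Delta<\omega$ and either $\Delta<q_1\le u$ or $\Delta<L\le u$. Shrink $[b_0,b_1]$ continuously from $[0,1]$ to the smallest interval containing $m_0$, $m_1$ and $m_n$. Then $\tau_c$ increases continuously from $\bar\delta$ to a final value, which is as follows.

- In the first row, $\bar\delta=\omega$ and $m_n=v\le m_0$. The final value is $\omega/(u-v)$.
- In the second row, $m_n<m_1$, and either $m_n=v>m_0$ or $m_0=0$. The final value is $1$.
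- In the third row, $m_n\ge m_1$. The final value is $\bar\delta/\{\bar\delta+(q_1-u)/(1-\pi)\}=G/(G+q_1-u)$.

*Step 5: attainment when $Y$ is correct.* For $\pi<\lambda$ and $\gamma\ge1$, consider the dilation
$$(\pi,\lambda)\mapsto(\pi/\gamma,\lambda/\gamma),\qquad m_d\mapsto m_n+\gamma(m_d-m_n)\quad(d=0,1).$$
It preserves (S5), $\pi\delta$ and $\eta/\delta$, and it multiplies $\delta$ by $\gamma$. It gives a compatible model as long as $m_0\ge0$ and $m_1\le1$.

In the third row, Step 3 suffices if $\omega\ge u$. Otherwise start from (S11) with $\delta=\omega$, where $m_n=v\ge m_1$, and dilate until $m_0=0$. The effect increases continuously to $\omega v/(\omega+v-u)$.

In the first two rows, dilate (S11) until $m_1=1$. By the identity in (S9), the effect becomes
$$\phi(\delta)=\Delta+\frac{(1-q_1)(\delta-\Delta)}{u-q_1},$$
and the whole dilation is admissible if $\phi(\delta)\le1$. The function $\phi$ is continuous and increasing, with
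$$\phi(L)=\frac{\Delta}{q_1}<1,\qquad \phi(\omega)=\psi(q_1),\qquad \phi(u)=1+\frac{(1-u)q}{u-q_1}>1.$$
Hence some $\delta^*\in[L,\bar\delta]$ has $\phi(\delta^*)=\min\{1,\psi(q_1)\}$. Step 3 attains $[L,\delta^*]$, and the dilation attains $[\delta^*,\phi(\delta^*)]$. In the first row $\psi(q_1)\le1-v<1$, so the minimum is $\psi(q_1)$.

It remains to treat the second row with $Z$ mismeasured. There $q+\omega>u$, so $\psi(t)\to\infty$ as $t\uparrow u$. Choose $t\in(q_1,u)$ with $\psi(t)\ge1$. Repeat (S11) and the dilation with $(q_1,\Delta)$ replaced by $(t,t-q)$. This is allowed by (S5), since $t-q\ge\Delta$. The role of $L$ is taken by $L_t=u(t-q)/t\le u-q\le\bar\delta$. The construction attains $[L_t,1]$, which together with Step 3 covers $[L,1]$. $\square$

*Proof of Theorem 3(b).* In the proof of Lemma S2, $(a_0,a_1)=(0,1)$ corresponds to $\lambda=1$ and $\delta=\omega$. Then $m_1=u$, $m_0=u-\omega$ and $\pi\ge p_1$, so $\omega\le u$ is necessary. By (S4),
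$$(1-\pi)(m_n-m_0)=q-m_0=(1-p_1)(v-m_0).$$
Thus $v$ lies between $m_0$ and $m_n$, and $[b_0,b_1]$ must contain $u$, $u-\omega$ and $v$. Conversely, any such subinterval of $[0,1]$ is attained with $\pi=p_1$ and $m_n=v$. The result follows from $\tau_c=\omega/r_Y$. $\square$

## S4 Proof of Theorem 4

We have $(a_0,a_1)\in I_0\times I_1$ exactly when $a_d\in A_d$ and all basic measures are nonnegative. By Lemma S1, this is necessary for compatibility. It is also sufficient when $(b_0,b_1)=(0,1)$, by taking $Y'=Y$. This proves the first claim.

For such $(a_0,a_1)$, every element of $\mathcal M(a_0,a_1)$ is either the mean of a normalized basic measure or, if that measure is zero, one of the $q_{kx}$. Hence $\mathcal M(a_0,a_1)\subseteq[0,1]$. A probability measure of the form $\mu\Gamma$ has its mean in $[b_0,b_1]$, so every compatible $\theta$ belongs to $\Omega$.

*Part (a).* The law of $Y'$ given $(Z',X)=(k,x)$ is $\{H_{kx}(a_0,\cdot)-H_{kx}(a_1,\cdot)\}/r_D$. By telescoping, this is a mixture of normalized basic measures. Thus $q_{kx}\in[b_0,b_1]$ on $\Omega$.

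After adding these redundant constraints, $\Omega$ is defined by weak linear inequalities and, for each $x$, by (3) at level 0 and (4) at level $K$. It is therefore compact, and it is convex as in Theorem 1. On $\Omega$,
$$r_Y\ge r_D\max_{k,x}|\tau'_{kx}|>0. \tag{S12}$$

Now use the transformation of Charnes and Cooper (1962), with variables $s=1/r_Y$ and $s\theta$. The objective $sa_1-sa_0$, the normalization $sb_1-sb_0=1$ and the linear constraints are all linear in these five variables. Each constraint $fg\ge c^+$ becomes $(sf)(sg)\ge c^+s^2$ with $sf,sg\ge0$, which is a rotated second-order cone.

*Part (b).* On $\Omega$ we have $\rho_L\le\rho\le\rho_U$. Let $\theta^*=(a_0^*,a_1^*,b_0^*,b_1^*)$ maximize $\rho$. Follow the segment from $(\bar a_0,\underline a_1,0,1)$ to $(a_0^*,a_1^*,0,1)$, and then the segment to $\theta^*$. Along this path in $\Omega$, $\rho$ moves continuously from $\rho_L$ to $\rho_U$. The first segment is compatible, with $Y'=Y$. It suffices to show that each interior point of the second segment is compatible.

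Fix such a point. Let $\nu_1,\dots,\nu_J$ be the nonzero basic measures from all strata, normalized, with means $m_i$ and variances $\sigma_i^2$. If $\sigma_i>0$, then $m_i\in(0,1)\cap[b_0^*,b_1^*]\subseteq(b_0,b_1)$. In that case $\nu_i$ is the average of the two probability measures
$$\nu_i^\pm(dy)=\{1\pm\epsilon_i(y-m_i)\}\,\nu_i(dy),\qquad 0<\epsilon_i\le1,$$
whose means are $m_i\pm\epsilon_i\sigma_i^2$.

Choose the $\epsilon_i$ successively so that all these means lie in $(b_0,b_1)$, differ from one another, and differ from the atoms of the degenerate $\nu_i$. Define $\Gamma(y,\cdot)=\nu_i^\pm$ when $b_0+r_Yy=m_i\pm\epsilon_i\sigma_i^2$. For every other $y$, let $\Gamma(y,\cdot)$ be the point mass at $b_0+r_Yy$. This kernel has the required mean, and every $\nu_i$ has the form $\mu\Gamma$. Lemma S1 gives a compatible model with $Z'=Z$.

If $Y'$ is binary, the calculation in the proof of Theorem 1 shows that every point of $\Omega$, including $\theta^*$, is compatible with a binary $Y$.

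*Part (c).* The point $(\underline a_0,\bar a_1,N,M)$ belongs to $\Omega$, so $\rho_*\le\rho_U$. For any $\theta\in\Omega$, put $\epsilon=(a_0-\underline a_0)+(\bar a_1-a_1)$.

As in §S2, all $h_{0x}(\underline a_0)$ and $h_{Kx}(\bar a_1)$ lie in $[b_0,b_1]$. Write $S^\pm=\max_{k,x}(\tau'_{kx})^\pm$. Since $\ell_{kx}$ has slope $-\tau'_{kx}$,
$$\begin{aligned}
M&\le b_1+S^+(a_0-\underline a_0)+S^-(\bar a_1-a_1),\\
N&\ge b_0-S^-(a_0-\underline a_0)-S^+(\bar a_1-a_1).
\end{aligned}$$
Hence $M-N\le r_Y+S\epsilon$. Taking $\theta=\theta^*$ gives
$$\rho_*\ge\frac{r_D+\epsilon}{r_Y+S\epsilon}\ge\min(\rho_U,1/S). \tag{S13}$$
If $S\rho_*<1$, then (S13) gives $\rho_*\ge\rho_U$. If no two of the $\tau'_{kx}$ have opposite signs, then $S=\max_{k,x}|\tau'_{kx}|$. In that case (S12) gives $\rho_U\le1/S$, and (S13) again gives $\rho_*\ge\rho_U$.

*Part (d).* In general (S12) gives $\rho_U\le2/S$, so (S13) gives $\rho_*\ge\rho_U/2$.

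To see that the constant is best possible, take $K=1$, binary outcomes, no prior ranges and two strata. Let $Z'=Z=D$, with $Y=D$ in one stratum and $Y=1-D$ in the other. For $0<\epsilon<1/2$, let
$$\theta=\left(1-2\epsilon,\ 1,\ \frac{1-\epsilon}{2},\ \frac{1+\epsilon}{2}\right).$$
This model has $\rho=2$, so $\rho_U\ge2$. All the covariances $c_{kx}$ vanish, and the two lines are $\ell(a)=1/2\pm(a-1+\epsilon)/2$. Hence $(\underline a_0,\bar a_1)=(0,1)$ and $M-N=1-\epsilon$. Therefore $\rho_U/\rho_*\ge2(1-\epsilon)$, which tends to 2 as $\epsilon\to0$. $\square$
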